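\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\PW}{\mathsf{PW}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\polylog}{\operatorname{poly}(\log n)}

\title{Sum-of-Squares Lower Bounds for Shuffled Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds against the sum-of-squares (SoS) hierarchy for shuffled linear regression, the problem of fitting $Y\approx\Pi XQ$ with an unknown permutation $\Pi$ and unknown coefficients $Q$. There are $n$ samples, the responses have fixed dimension $m\ge1$, and the number $d$ of covariates is anywhere between $\polylog$ and $n/\log n$. When $X$ and $Y$ are independent Gaussian matrices, at most $d$ responses can be fitted exactly and the mean squared residual is $\Omega(n^{-2/m})$.

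We show that SoS is far from certifying these facts. (1) At degree $\sqrt d/\polylog$, a pseudo-solution fits a prescribed set of $(1-1/\log n)n$ responses with residual $n^{-\omega(1)}$. (2) For $m\ge5$, least squares over all $n$ responses with $Q^\top Q=\mathbb I_m$ has integrality gap $d^{\Omega(1)}$ at degree $d^{\Omega(1)}$. (3) The relaxed number of exact fits is $n/\polylog$ up to degree $\Omega(d/\log n)$, and it equals $d$ from degree $4d$ on. The main tool is an exact gluing principle for band-limited functions, which replaces pseudo-calibration.
\end{abstract}

\section{Introduction}

This paper concerns the power of semidefinite programming in the following model.

\begin{defn}\label{def-model}
Let $X\in\R^{n\times d}$ and $Z\in\R^{n\times m}$ have i.i.d.\ standard normal entries, let $\Pi_*$ be a uniform permutation matrix, and let $Q_*$ be uniform on $\{Q\in\R^{d\times m}:Q^\top Q=\mathbb I_m\}$, all independent. We write $\Pb$ for the law of $(X,Y)$ when
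\[
Y=\tfrac1{\sqrt{1+\sigma^2}}\big(\Pi_*XQ_*+\sigma Z\big),
\]
and $\Qb$ for its law when $Y=Z$.
\end{defn}

For small $\sigma$, minimizing the residual over $(\Pi,Q)$ distinguishes $\Pb$ from $\Qb$. However, for $d\gg\log n$ and fixed $m$, no polynomial-time test is known at any polynomially small noise level. Li \cite{Li25} showed that polynomials in the data of degree $o((d/m)^{1/4})$ fail, and asked for a sum-of-squares lower bound. Such a bound does not follow from a low-degree bound, and the conjectures that extend low-degree hardness to all efficient algorithms now have counterexamples \cite{BHJK25,Mao26}. We prove SoS lower bounds for every fixed $m$, including the classical case $m=1$.

\begin{thm}[Informal]\label{thm-informal}
Fix $m$ and let $\polylog\le d\le n/\log n$. The following hold with high probability under $\Qb$.
\begin{itemize}
\item[(1)] Suppose that a $1/\log n$ fraction of the responses is missing. The least-squares value is $\Omega(n^{-2/m})$, but its SoS relaxation of degree $\sqrt d/\polylog$ has value $n^{-\omega(1)}$. With no response missing, SoS of this degree cannot rule out $(1-o(1))n$ exact fits, although only $d$ are possible.
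\item[(2)] For $m\ge5$, SoS of degree $d^{\Omega(1)}$ underestimates $\min_{\Pi,\,Q^\top Q=\mathbb I_m}\|Y-\Pi XQ\|^2$ by a factor $d^{\Omega(1)}$.
\item[(3)] SoS of degree $cd/\log n$ cannot rule out $n/\polylog$ exact fits. SoS of degree $4d$ certifies the true number $d$.
\end{itemize}
\end{thm}

\begin{remark}
Under $\Pb$ with $\sigma\le1$, the planted pair has mean squared residual $\Theta(\sigma^2)$. Exact least squares therefore solves the detection problem when $\sigma=o(n^{-1/m})$. In the setting of Item~(1), SoS cannot refute a fit of this quality for any $\sigma\ge1/\operatorname{poly}(n)$. In the setting of Item~(2), it cannot do so for any $\sigma\ge n^{-1/m}d^{-c}$.

The same pseudo-solutions exist under $\Pb$. Indeed, if the columns of $O$ form an orthonormal basis of the complement of the range of $Q_*$, then $(XO,Y)$ is a null instance with $d-m$ covariates. Hence in these ranges the relaxation has a feasible point that satisfies $Q_*^\top Q=0$ and has smaller loss than the planted pair.
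\end{remark}

\begin{remark}
We do not prove that SoS fails to refute the system $Y=\Pi XQ$ with all $n$ equations imposed. Item~(1) leaves $o(n)$ responses free, and Item~(2) treats all responses but needs $m\ge5$. In Items~(1) and (3) the matrix $Q$ is unconstrained, as in the usual formulation of shuffled regression.
\end{remark}

\subsection{Discussions}

\noindent{\bf Shuffled regression.} The statistical limits of permutation recovery are studied in \cite{PWC17,LWX24}, and those of detection in \cite{GWX26}. Observing only some of the responses, as in Item~(1), is part of the unlabeled sensing model \cite{UHV18} and of the broken sample model \cite{JWX25}. Lattice reduction solves the noiseless problem in polynomial time \cite{HSS17,AHSS17}, and for $m=d$ there is an efficient algorithm at constant noise \cite{NSX26}. To our knowledge, no SoS lower bound was known for this problem.

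\medskip
\noindent{\bf SoS lower bounds for Gaussian data.} The closest results concern problems without a permutation. Ghosh et al.\ \cite{GJJ+20} reach polynomial degree for planted affine planes with at most $d^{3/2-\varepsilon}$ samples. Diakonikolas et al.\ \cite{DKPP24} reach degree $(\log d)^{1/2-o(1)}$ for non-Gaussian component analysis. Both use pseudo-calibration and graph matrices. Our bounds allow up to $\exp(d^{c})$ samples, satisfy the permutation constraints exactly, and come from an explicit factorization of the moment matrix.

\medskip
\noindent{\bf Sources of the method.} Our positivity argument is a Hilbert space version of the equivalence-class argument of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} for parity constraints. Defining a pseudo-expectation by consistent local distributions is standard for constraint satisfaction \cite{KMOW17}. The periodic constraints behind Item~(3) are those of continuous LWE \cite{BRST21}; that lower bound uses only the identity permutation. We also use an iteration from irregular sampling theory \cite{Gro92} and a dyadic matching in the spirit of \cite{AKT84}.

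\medskip
\noindent{\bf Open problems.} If all $n$ equations hold, then $XQ$ and $Y$ have the same empirical moments. Our construction treats small groups of samples separately and cannot enforce these global identities, so the full system remains open. So does the case of growing $m$.

\subsection{Notations}

Throughout, $m$ is fixed, $n\to\infty$ and $r=\log n$. The constants $c,C>0$ depend only on $m$ and may change between occurrences, and $\widetilde O$ hides a factor $r^C$. A quantity is \emph{negligible} if its absolute value is at most $e^{-cr^2}$. We abbreviate ``with probability $1-o(1)$'' by w.h.p.

Vectors are rows, and $X_i,Y_j$ are the rows of $X,Y$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\varphi$ for the standard Gaussian density in any dimension. The \emph{spectrum} of $h$ is the support of its unitary Fourier transform $\hat h$. A function with compact spectrum is identified with its continuous version. Finally, $\operatorname{sinc}v=(\sin v)/v$.

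\section{The sum-of-squares framework}

\begin{defn}
A degree-$D$ pseudo-expectation is a linear functional $\pE$ on real polynomials of degree at most $D$ such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le D/2$. It satisfies the constraint $g=0$ if $\pE[gf]=0$ whenever $\deg(gf)\le D$.
\end{defn}

Optimizing over pseudo-expectations is a semidefinite program of size $n^{O(D)}$, and no degree-$D$ SoS proof can certify a better bound than its value. Our variables are $\Pi\in\R^{n\times n}$, $Q\in\R^{d\times m}$ and $z\in\R^n$. We always impose
\begin{equation}\label{eq-perm}
\Pi_{ji}^2=\Pi_{ji},\qquad \Pi_{ji}\Pi_{ji'}=\Pi_{ji}\Pi_{j'i}=0\quad(i\ne i',\ j\ne j'),\qquad \sum_i\Pi_{ji}=\sum_j\Pi_{ji}=1 .
\end{equation}
Let $R_j=Y_j-\sum_i\Pi_{ji}X_iQ$ be the $j$-th residual. For $D\ge4$ define
\begin{align*}
\LS^k_D&=\inf\ \pE\Big[\tfrac1n\sum_{j\le k}\|R_j\|^2\Big],\\
\LS^\perp_D&=\inf\ \pE\Big[\tfrac1n\sum_{j\le n}\|R_j\|^2\Big]\quad\text{subject to } Q^\top Q=\mathbb I_m,\\
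\Fit_D&=\sup\ \pE\Big[\sum_{j\le n}z_j\Big]\quad\text{subject to } z_j^2=z_j,\ z_jR_j=0 .
\end{align*}
We write $\LS^k,\LS^\perp,\Fit$ for the optima over true solutions. By Lemma~\ref{lem-true}, under $\Qb$ we have w.h.p.\ $\Fit=d$ and $\LS^\perp\ge\LS^k\ge cn^{-2/m}$ for $k\ge n/2$. The formal version of Theorem~\ref{thm-informal} is as follows.

\begin{thm}\label{thm-main}
For each $m\ge1$ there are $c,C>0$ such that, if $r^C\le d\le n/r$, then each of the following holds w.h.p.\ under $\Qb$.
\begin{enumerate}
\item[(1)] Let $0<\delta\le1/3$, $k=\lfloor(1-\delta)n\rfloor$ and $4\le D\le\sqrt d\,(\delta/r)^C$. Then $\LS_D^k\le e^{-c\log^2n}$ and $\Fit_D\ge k-1$.
\item[(2)] Let $m\ge5$, $\ell\ge r^2$, $D\ge4$ and $D\ell^2\le\sqrt d/r^3$. Then $\LS_D^\perp\le r^C\,\ell^{\frac2m-\frac12}\,n^{-2/m}$.
\item[(3)] If $4\le D\le cd/r$, then $\Fit_D\ge cn/r^{m/2}$. If $D\ge4d$, then $\Fit_D=d$.
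\end{enumerate}
\end{thm}

In Item~(2), the choice $\ell=d^{1/8}$ gives a polynomial gap at degree $d^{1/4}/r^3$. A polylogarithmic $\ell$ gives a diverging gap at degree $\sqrt d/\polylog$.

\section{Proof of Theorem~\ref{thm-main}}

For Items~(1) and (2), we perturb a fixed $Q$ by a nearly Gaussian matrix $G$. This moves the $i$-th fitted value by a multiple of $a_i=x_iG$, where the vectors $x_i$ are nearly orthonormal. The argument has three steps.
\begin{itemize}
\item We split the rows into small blocks. Within a block, we replace Lebesgue measure on the $a_i$ by a measure that band-limited functions cannot tell from it. Section~\ref{sec-glue} shows that any such choices glue into a pseudo-expectation.
\item Section~\ref{sec-run} compares the law of one block with an ordinary sequential random process.
\item Sections~\ref{sec-1} and \ref{sec-2} design processes in which almost every fitted value lands exactly on an unused response.
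\end{itemize}
Item~(3) is proved separately in Section~\ref{sec-3}.

\subsection{Gluing flat measures}\label{sec-glue}

Fix at most $n$ vectors $x_i\in\R^p$, where $d/3\le p\le d$. Fix also disjoint sets of indices, called \emph{blocks}, each of size at most $\ell$. We assume
\begin{equation}\label{eq-inc}
|\langle x_i,x_{i'}\rangle-\mathbf 1_{\{i=i'\}}|\le C\sqrt{r/d}\quad\text{for all }i,i',\qquad D\ell^2\le\sqrt d/r^3 .
\end{equation}
The first condition holds w.h.p.\ for independent $\mathcal N(0,\mathbb I_p/p)$ vectors. Put $E=\R^{p\times m}$, $\gamma=4r$ and
\[
K=\{P\in E:\ \|P\|_\infty\le2r\ \text{ and }\ \|x_iP\|_\infty\le2r\text{ for all }i\}.
\]
Let $\mathcal B\subset L^2(E)$ consist of the functions with spectrum in $K$, and let $\PW_q\subset L^2(\R^q)$ consist of those with spectrum in $[-\gamma,\gamma]^q$. If we fix some coordinates of an $L^2$ function with compact spectrum, we get an $L^2$ function of the others, with spectrum in the corresponding projection.

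\begin{defn}
Let $\mathcal L$ be a finite set of labels. A $\sigma$-finite Borel measure $\nu$ on $\R^q\times\mathcal L$ is \emph{flat} if
\[
\int|h(a)|^2\dd\nu=\int_{\R^q}|h(a)|^2\dd a\qquad\text{for all }h\in\PW_q .
\]
A \emph{rule} for a block $B$ visits its indices in order. To each $i\in B$ it assigns a flat measure for $a_i\in\R^m$ and a label. This measure may depend on the earlier labels.
\end{defn}

Lebesgue measure is flat, and so are translates of flat measures. Composing the steps of a rule gives a measure $\nu_B$ on outcomes $\omega_B$, each consisting of $(a_i)_{i\in B}$ and the labels. This measure is flat: replace the steps by Lebesgue measure one at a time, starting from the last. For the same reason products of flat measures are flat.

Fix a rule for every block. For a set $U$ of at most $3D$ blocks, let $x_U$ be the matrix whose rows are the $x_i$ in these blocks, and let $H_U=x_Ux_U^\top$. By \eqref{eq-inc}, each row of $H_U-\mathbb I$ has absolute sum at most $1/2$. We use the coordinates
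\begin{equation}\label{eq-coord}
G=x_U^\top H_U^{-1}a+G_\perp,\qquad P=x_U^\top\xi+P_\perp,\qquad x_UG_\perp=x_UP_\perp=0 .
\end{equation}
Then $a=x_UG$ and $\langle P,G\rangle=\langle\xi,a\rangle+\langle P_\perp,G_\perp\rangle$. Since $\xi=H_U^{-1}x_UP$,
\begin{equation}\label{eq-band}
\|\xi\|_\infty\le\gamma\qquad\text{for all }P\in K .
\end{equation}
Lebesgue measure on $E$ is $\det(H_U)^{-m/2}\dd a\dd G_\perp$. We define
\[
\lambda_U=\det(H_U)^{-m/2}\ \bigotimes_{B\in U}\nu_B\otimes\mathrm dG_\perp ,
\]
and regard $G$ as a function on this measure space through \eqref{eq-coord}. For a set $T$ of blocks, let $\mathcal F_T$ be the span of the functions $\phi(\omega_T)h(G)$ with $\phi$ bounded and measurable and $h\in\mathcal B$.

\begin{lemma}\label{lem-local}
Let $|U|\le3D$.
\begin{enumerate}
\item[(a)] For $T\subset U$ we have $\mathcal F_T\subset L^2(\lambda_U)$, and the inner product on $\mathcal F_T$ does not depend on $U$.
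\item[(b)] The orthogonal projections $\mathsf E_T$ of $L^2(\lambda_U)$ onto the closures of $\mathcal F_T$, for $T\subset U$, commute.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $F\in\mathcal F_T$, and fix $\omega_T$ and $G_\perp$. By \eqref{eq-band}, $F$ is a $\PW$ function of $a_{U\setminus T}$. Hence, in $\int|F|^2\dd\lambda_U$, we may replace $\nu_B$ by Lebesgue measure for all $B\in U\setminus T$. This turns $\lambda_U$ into $\lambda_T$: for fixed $\omega_T$, both give $G$ the fibre measure of Lebesgue measure under $G\mapsto x_TG$. The case $T=\emptyset$ shows that $\mathcal B\subset L^2(\lambda_U)$, so all norms are finite.

(b) By flatness, $\PW_q$ embeds isometrically in $L^2(\nu_B)$, where $q=m|B|$. Take the Fourier transform on this subspace and any orthonormal basis of its complement. This identifies $L^2(\nu_B)$ with $L^2(\Xi_B\sqcup N_B)$, where $\Xi_B=[-\gamma,\gamma]^q$ and $N_B$ is countable with counting measure. Taking also the Fourier transform in $G_\perp$, we obtain
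\begin{equation}\label{eq-model}
L^2(\lambda_U)\cong L^2\Big(\prod_{B\in U}(\Xi_B\sqcup N_B)\times\{P_\perp\}\Big).
\end{equation}
Let $K_T$ be the image of $K$ under $P\mapsto(\xi_{U\setminus T},P_\perp)$. By \eqref{eq-band}, it lies in $\prod_{B\in U\setminus T}\Xi_B\times\{P_\perp\}$. We claim that the closure of $\mathcal F_T$ is $L^2(\bigotimes_{B\in T}\nu_B)\otimes L^2(K_T)$.

Fixing $\omega_T$ shows that $\mathcal F_T$ is contained in this space. Conversely, every interior point of $K$ has a product neighborhood $A\times A'\subset K$, where $A$ is in the coordinates $\xi_T$ and $A'$ is in the others. So $\mathcal F_T$ contains $\phi(\omega_T)h_1(a_T)h_2(a_{U\setminus T},G_\perp)$ whenever $h_1,h_2\in L^2$ have spectra in $A,A'$. Countably many translates of a nonzero $h_1$ have no common zero, so the functions $\phi h_1$ span a dense subspace of $L^2(\bigotimes_{B\in T}\nu_B)$. Since $K$ is a convex body, the sets $A'$ cover $K_T$ up to a null set. This proves the claim.

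Thus each $\mathsf E_T$ is multiplication by an indicator function in \eqref{eq-model}, and these commute.
\end{proof}

By part (a), $\langle F,F'\rangle$ is well defined for $F\in\mathcal F_T$ and $F'\in\mathcal F_{T'}$ with $|T|,|T'|\le D$. In general no measure $\lambda_U$ exists for the set of all blocks. Nevertheless this form is positive.

\begin{prop}\label{prop-glue}
For any $F_T\in\mathcal F_T$, indexed by $|T|\le D$, we have $\sum_{T,T'}\langle F_T,F_{T'}\rangle\ge0$.
\end{prop}
\begin{proof}
All sets of blocks $S,S',T,T'$ below have size at most $D$. Let $\mathcal G_T$ be the Hilbert space completion of $\mathcal F_T$. Define $J_{ST}:\mathcal G_T\to\mathcal G_S$ by $\langle J_{ST}F,F'\rangle=\langle F,F'\rangle$, so that $J_{ST}^*=J_{TS}$. Put $p_{T,S}=J_{TS}J_{ST}$.

Any three of the sets lie in one $U$ with $|U|\le3D$. In $L^2(\lambda_U)$, the map $J_{ST}$ is the restriction of $\mathsf E_S$ to $\mathcal G_T$. Lemma~\ref{lem-local}(b), applied to $T,S,S'$, shows that the $p_{T,S}$ are commuting orthogonal projections on $\mathcal G_T$. Applied to $T,T',S$, it gives
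\begin{equation}\label{eq-intertwine}
J_{T'T}\,p_{T,S}=p_{T',S}\,J_{T'T}=J_{T'S}J_{ST},
\end{equation}
because all three maps equal $\mathsf E_{T'}\mathsf E_S$ on $\mathcal G_T$.

Order the sets arbitrarily, and define the orthogonal projections $q_{T,S}=p_{T,S}\prod_{S'<S}(1-p_{T,S'})$. Since $p_{T,T}=1$, telescoping gives $\sum_Sq_{T,S}=1$. By \eqref{eq-intertwine},
\[
J_{T'T}\,q_{T,S}=J_{T'S}J_{ST}\prod_{S'<S}(1-p_{T,S'})=J_{T'S}\,q_{S,S}\,J_{ST}.
\]
Summing over $S$ yields
\[
\sum_{T,T'}\langle F_T,F_{T'}\rangle=\sum_S\Big\|q_{S,S}\sum_TJ_{ST}F_T\Big\|^2\ge0 .\qedhere
\]
\end{proof}

Next we choose the law of $G$. Let $\psi_0=\sqrt\varphi$ on $E$, so that $|\hat\psi_0|^2$ is the $\mathcal N(0,\mathbb I/4)$ density. Fix an even smooth $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$. Define a real unit vector $\psi\in L^2(E)$ by
\[
\hat\psi(P)\ \propto\ \hat\psi_0(P)\prod_{\alpha,t}\chi(P_{\alpha t}/r)\prod_{i,t}\chi\big((x_iP)_t/r\big).
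\]
Then $\psi$ is a Schwartz function with spectrum in $K/2$. By a union bound, $\|\psi-\psi_0\|_2$ is negligible.

A \emph{local substitution} replaces each $\Pi_{ji}$ and $z_j$ by a constant or by a function of the labels of one block. It replaces $Q$ by a function $Q(G)$ such that $f(Q(G))\psi(G)\in\mathcal B$ for all polynomials $f$ of degree at most $D$. Every affine $Q(G)$ qualifies.

\begin{cor}\label{cor-pe}
For every local substitution there is a degree-$D$ pseudo-expectation such that $\pE f=\int f\psi^2\dd\lambda_U$ whenever $|U|\le D$ and $f$ involves only blocks in $U$. It satisfies every constraint that involves at most one block $B$ and holds for $\nu_B$-almost every $\omega_B$ and all $G$ with $x_iG=a_i$, $i\in B$.
\end{cor}
\begin{proof}
Use the formula to define $\pE$ on monomials. By Lemma~\ref{lem-local}(a), the value does not depend on $U$. If $f=\sum_Tf_T$, where $f_T$ involves only blocks in $T$, then $\pE f^2=\sum_{T,T'}\langle f_T\psi,f_{T'}\psi\rangle\ge0$. A constraint times a monomial of admissible degree involves at most $D$ blocks and vanishes almost everywhere.
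\end{proof}

Below, each block is given as many responses as it has rows, and its labels determine a bijection between the two. All other rows and responses are matched in a fixed way. Each constraint in \eqref{eq-perm} then involves at most one block, so $\pE$ satisfies it. Each $R_j$ also involves at most one block.

\subsection{Relating to a sequential process}\label{sec-run}

The \emph{Gaussian run} of a rule is the random process that draws each $a_i$, with its label, from the probability measure proportional to $\varphi(a_i)$ times the current flat measure.

\begin{lemma}\label{lem-run}
For every flat measure $\nu$ on $\R^m\times\mathcal L$, the quantity $\int\varphi\dd\nu-1$ is negligible. Moreover, for every block $B$, the probability measure $\psi^2\lambda_{\{B\}}$ has the following properties.
\begin{enumerate}
\item[(a)] Outside an event of negligible probability, $\|a_i\|_\infty\le r$ for all $i\in B$ and $\|G^\top G/p-\mathbb I_m\|\le Cr/\sqrt d$.
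\item[(b)] An event determined by the labels has probability at most twice its probability in the Gaussian run, plus a negligible term.
\item[(c)] The expectation of $\|a_i\|^4$ is at most $n^C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q\le m\ell$, let $\nu$ be flat on $\R^q\times\mathcal L$, and let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density, where $\frac12\mathbb I\preceq\Sigma\preceq2\mathbb I$. Write $g=\sqrt{\varphi_\Sigma}=\sum_{v\in\mathbb Z^q}g_v$, where $g_v$ has spectrum in the cube $2\gamma v+[-\gamma,\gamma]^q$. Each $g_v$ is a character times a $\PW_q$ function, so $\|g_v\|_{L^2(\nu)}=\|g_v\|_2$. The cube is convex and lies at distance at least $\gamma\|v\|$ from the origin, and $|\hat g|^2$ is a centered Gaussian density with covariance at most $\mathbb I/2$. Hence
\begin{equation}\label{eq-trunc}
\|g-g_0\|_{L^2(\nu)}\le\sum_{v\ne0}e^{-\gamma^2\|v\|^2/2}\le(1+3e^{-\gamma^2/2})^q-1,
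\end{equation}
which is negligible. In particular $\int\varphi_\Sigma\dd\nu-1$ is negligible. Applying this to translates of $\nu$ gives $\int e^{ta_e}\varphi_\Sigma\dd\nu\le2e^{t^2}$ for each coordinate $e$ and each real $t$. So $\{\|a\|_\infty>r\}$ has negligible mass under $\varphi_\Sigma\nu$.

Now take $H=H_{\{B\}}$, $\Sigma=H\otimes\mathbb I_m$ and $\nu=\nu_B$. We have $\psi_0=\det(H)^{m/4}g(a)\sqrt{\varphi(G_\perp)}$. Let $\psi_1$ be the same function with $g_0$ in place of $g$. By \eqref{eq-trunc}, $\psi_0-\psi_1$ has negligible norm both in $L^2(E)$ and in $L^2(\lambda_{\{B\}})$. By \eqref{eq-band} and flatness, $\psi-\psi_1$ has the same norm in the two spaces. Thus, up to a negligible error in total variation, $\omega_B$ has law $\varphi_\Sigma\nu_B$ and $G_\perp$ is an independent standard Gaussian. Part (a) follows, since $G^\top G=a^\top H^{-1}a+G_\perp^\top G_\perp$.

On $\{\|a\|_\infty\le r\}$, condition \eqref{eq-inc} gives $|\log(\varphi_\Sigma/\varphi)|\le C\ell^2r^2\sqrt{r/d}=o(1)$. The law of the Gaussian run is $\varphi\nu_B$ divided by at most $\ell$ normalizing factors, each negligibly close to $1$. This proves (b). By Lemma~\ref{lem-local}(a), the expectation in (c) equals $\int_E\|x_iG\|^4\psi^2\dd G\le C\|\Delta\hat\psi\|_2^2\le n^C$.
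\end{proof}

\subsection{Proof of Item~(1)}\label{sec-1}

Let $\Gamma=r^6$, and set
\[
\eta=\delta/r,\qquad s=\eta/\Gamma,\qquad w=r/\eta,\qquad \epsilon=\eta/(rw),\qquad t=\lceil r^2/\eta^2\rceil,\qquad t'=\lceil(1+\delta/4)t\rceil .
\]
Tile $\R^m$ by cubes of side $s$, called cells, and identify each cell $b$ with its center. Let $W(b)$ and $W^+(b)$ be the sets of cells within $\|\cdot\|_\infty$-distance $w$ and $w+r$ of $b$. Their sizes $M$ and $M^+$ satisfy $M^+=(1+O(\eta))M$. Put $\ell=M^+t'$ and $\Lambda=2Mt/(\eta(\epsilon s)^m)$. Both are at most a fixed power of $r/\delta$. So, if the constant $C$ in the theorem is large, then $D\ell^2\le\sqrt d/r^3$ and $\Lambda r^m\le\eta\sqrt d$.

\medskip
\noindent{\bf Step 1: extreme responses.} Let $J_0=\{j:n\varphi(Y_j)<\Lambda\}$. Its expected size is $O(\Lambda r^{m/2})$, so w.h.p.\ $|J_0|\le\eta\sqrt d$. Let $Q_1$ be the solution of $X_{J_0}Q_1=Y_{J_0}$ of least norm. W.h.p.\ the least singular value of $X_{J_0}$ is at least $\sqrt d/2$, and $\|Q_1\|<1$.

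Condition on $Y$ and $X_{J_0}$. Let $p=\lfloor d/2\rfloor$, and choose $O_1\in\R^{d\times m}$ and $O_2\in\R^{d\times p}$ whose columns together are orthonormal and lie in $\ker X_{J_0}$. Define
\[
Q_0=Q_1+O_1(\mathbb I_m-Q_1^\top Q_1)^{1/2},\qquad Q(G)=Q_0+\epsilon O_2G/\sqrt p .
\]
For $j\in J_0$ we set $\Pi_{jj}=z_j=1$, and then $R_j=0$ for every $G$. For $i,j\notin J_0$ put
\[
x_i=X_iO_2/\sqrt p,\qquad u_i=X_iQ_0/\epsilon,\qquad y_j=Y_j/\epsilon .
\]
Since $Q_0^\top Q_0=\mathbb I_m$, the vectors $\epsilon u_i$ are i.i.d.\ standard normal. Condition \eqref{eq-inc} holds w.h.p. Row $i$ fits response $j$ exactly if and only if $u_i+a_i=y_j$.

\medskip
\noindent{\bf Step 2: blocks.} Call $\{y:n\varphi(\epsilon y)\ge\Lambda\}$ the bulk, and let $\bar n(b)=n\int_{\epsilon b}\varphi$. Consider the cells within distance $3w$ of the bulk. On these cells $\bar n(b)\ge Mt/\eta$, so there are at most $n$ of them, and $\bar n$ changes by a factor $1+O(\eta)$ over distances $O(w)$. By Chernoff's bound, w.h.p.\ each such cell $b$ contains at least $(1-O(\eta))\bar n(b)$ points $u_i$ and at most $(1-\delta+O(\eta))\bar n(b)$ points $y_j$ with $j\le k$.

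For each $b$ such that a cell of $W(b)$ meets the bulk, create $\lceil(1-\delta/2)\bar n(b)/(Mt)\rceil$ blocks centered at $b$. Each of them offers $t$ slots for responses in every cell of $W(b)$. It demands $t'$ rows with $u_i$ in every cell of $W^+(b)$.

A cell $b'$ that meets the bulk is offered at least $(1-\delta/2-O(\eta))\bar n(b')$ slots. The total demand for rows in any cell $b'$ is at most $(1-\delta/4+O(\eta))\bar n(b')$. Since $\eta=o(\delta)$, we can meet all demands with distinct rows and \emph{assign} every response $j\le k$ outside $J_0$ to a slot in its cell. Each block has $\ell\ge Mt$ rows. We pad it to $\ell$ responses using indices $j>k$ outside $J_0$; there are enough of these, because rows and responses are equal in number. Whatever remains is matched arbitrarily, with $z_j=0$.

\medskip
\noindent{\bf Step 3: the rule.} When row $i$ of a block is visited, choose one node in each cell of $\R^m$. The node is an assigned response $y_j$ of this block that has not yet been taken, if the cell contains one. Otherwise it is the center of the cell. Lemma~\ref{lem-quad}(b) gives a flat measure on the nodes with weights $(1+O(\eta))s^m$. We use it as the measure of $u_i+a_i$. At a node $y_j$ the label is ``take $j$'', and at the other nodes it is empty.

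At the end, extend the taken pairs to a bijection, and let $z_j$ indicate that $j$ was taken. By Corollary~\ref{cor-pe}, we obtain a pseudo-expectation satisfying \eqref{eq-perm}, $z_j^2=z_j$ and $z_jR_j=0$.

Consider the Gaussian run of a block centered at $b$, and fix $b'\in W(b)$. Every cell $b''$ with $\|b''-b'\|_\infty\le r$ contributes $t'$ rows to the block. Whatever the past, such a row lands in $b'$ with probability at least $(1-O(\eta))s^m\varphi(b'-b'')$. These lower bounds sum to $(1-O(\eta))t'\ge(1+\delta/5)t$. By stochastic domination and Chernoff's bound, fewer than $t$ rows land in $b'$ with probability at most $e^{-c\delta^2t}$, which is negligible. If $t$ rows land there, all assigned responses in $b'$ are taken.

By Lemma~\ref{lem-run}(b), $\pE[1-z_j]$ is negligible for every $j\le k$. Hence $\Fit_D\ge k-1$. Finally, $R_j$ vanishes when $z_j=1$, and its fourth moment in its block is at most $n^C$ by Lemma~\ref{lem-run}(c). By the Cauchy--Schwarz inequality, $\pE\|R_j\|^2$ is negligible. \qed

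\subsection{Proof of Item~(2)}\label{sec-2}

Every response now counts, so we need a rule that wastes very few of them. Put $\epsilon=(\ell/n)^{1/m}$, $\rho=\sqrt{1-\epsilon^2}$ and $p=d-m$. Write $X_i=(X_i^0,\sqrt p\,x_i)$ with $X_i^0\in\R^m$. On an enlarged probability space, write $Y_j=\rho Y_j'+\epsilon Z_j'$ with $Y_j',Z_j'$ independent standard normal. Set
\[
u_i=\rho X_i^0/\epsilon,\qquad v_j=\rho Y_j'/\epsilon,\qquad y_j=Y_j/\epsilon=v_j+Z_j' .
\]
The points $u_i,v_j$ are i.i.d. W.h.p.\ condition \eqref{eq-inc} holds and all $X_i^0,Y_j',Z_j'$ have norm less than $r$.

\medskip
\noindent{\bf Step 1: orthogonality.} Let $\vartheta=\arcsin\epsilon$, $V=G/\sqrt p$ and $S=V^\top V$. Define
\[
Q(G)=\exp\left(\vartheta\begin{pmatrix}0&-V^\top\\V&0\end{pmatrix}\right)\begin{pmatrix}\mathbb I_m\\0\end{pmatrix}
=\begin{pmatrix}\cos(\vartheta\sqrt S)\\VS^{-1/2}\sin(\vartheta\sqrt S)\end{pmatrix}.
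\]
Then $Q(G)^\top Q(G)=\mathbb I_m$ for all $G$. For real skew-symmetric $A,A'$ we have $\|e^{A+\ii A'}\|_{\rm op}\le e^{\|A'\|_{\rm op}}$. So each entry of $Q$ is an entire function bounded by $e^{\vartheta\|\operatorname{Im}G\|/\sqrt p}$. By the Paley--Wiener--Schwartz theorem, a product of at most $D$ entries has spectrum in the ball of radius $D\vartheta/\sqrt p\le1$. Its product with $\psi$ therefore lies in $\mathcal B$, as a local substitution requires.

On the event of Lemma~\ref{lem-run}(a), the formula for $Q(G)$ gives
\begin{equation}\label{eq-fitted}
X_iQ(G)=\epsilon(u_i+a_i)+O(\epsilon^2r^2/\sqrt d).
\end{equation}

\medskip
\noindent{\bf Step 2: blocks.} All $u_i,v_j$ lie in a cube centered at the origin whose side is a power of two in $[2r/\epsilon,4r/\epsilon]$. Subdivide it dyadically down to unit cubes. In each unit cube, form a block from as many rows (located by $u_i$) and responses (located by $v_j$) as possible in equal numbers, choosing the smallest indices. A unit cube contains at most $\ell/2$ rows on average, so w.h.p.\ all blocks have size at most $\ell$.

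Match the remaining rows and responses greedily inside dyadic cubes of side $2,4,8,\dots$. Treat each of these rows as a singleton block with Lebesgue measure. There are $\widetilde O(2^{-tm}n/\ell)$ cubes of side $2^t$. In a cube of probability $\pi$, the expected absolute difference between the numbers of rows and responses is at most $\sqrt{2n\pi}$. By the Cauchy--Schwarz inequality, the expected number of points left after scale $2^t$ is $\widetilde O(n\ell^{-1/2}2^{-tm/2})$. Since $m\ge5$, the pairs matched in this way satisfy
\begin{equation}\label{eq-left}
\mathbb E\sum_{(i,j)}\big(1+\|u_i-v_j\|^2\big)\le\widetilde O(n\ell^{-1/2})\sum_{t\ge0}4^t2^{-tm/2}=\widetilde O(n\ell^{-1/2}).
\end{equation}

\medskip
\noindent{\bf Step 3: the rule.} Condition on the unit cube of every $u_i$ and $v_j$. Fix the block $B$ of one cube, and move the origin to its center. The $u_i$ in $B$ are i.i.d.\ from a law $\mu$ on this cube. The responses $y_j$ of $B$ are independent of them and i.i.d.\ with density $f=\varphi*\mu$.

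Let $\kappa$ and $\Gamma$ be as in Appendix~\ref{app-quad}, and put $L=r\Gamma^m$. When the set $\mathcal J$ of unused responses has size $N$, define
\[
\theta=\frac L{L+\sqrt Nf},\qquad \tau=\sum_{j\in\mathcal J}\frac{\theta(y_j)}{L\sqrt N}\,\delta_{y_j},\qquad\text{and note that}\quad\frac{\theta f}{L\sqrt N}=\frac{1-\theta}N .
\]
Call $\mathcal J$ \emph{good} if $\kappa*\tau\le1$ everywhere. In that case $\tau+(1-\kappa*\tau)\dd a$ is flat by Lemma~\ref{lem-quad}(a), and we use it as the measure of $u_i+a_i$. The atom at $y_j$ has label ``take $j$''. The continuous part is split among the labels ``discard $j$'', $j\in\mathcal J$, in proportion to $\theta(y_j)$. If $\mathcal J$ is not good, we use Lebesgue measure, split equally among these discard labels. In every case $j$ is matched to $i$ and removed from $\mathcal J$.

\begin{lemma}\label{lem-discard}
Averaged over the $u_i$ and $y_j$, the expected number of discards in the Gaussian run is $\widetilde O(\sqrt{|B|})$.
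\end{lemma}
\begin{proof}
We first show that an i.i.d.\ sample of size $N\le\ell$ from $f$ is good outside an event of negligible probability. We have $1/n\le\theta\le1$ and
\[
\|\nabla\log\theta(a)\|=(1-\theta(a))\|\nabla\log f(a)\|\le\min\{1,\sqrt Nf(a)\}\,(\|a\|+\sqrt m)\le Cr .
\]
Outside the ball of radius $r^{-2}$, the kernel $\kappa$ is negligible both uniformly and in $L^1$. Also $\int\kappa=1$ and $\|\kappa\|_1\le C$. Therefore
\[
\kappa*\theta=(1+o(1))\theta,\qquad |\kappa(a-y)|\,\theta(y)\le C\Gamma^m\theta(a)\quad\text{for all }a,y .
\]
So $\kappa*\tau(a)$ is a sum of $N$ independent terms of size at most $C\theta(a)/(r\sqrt N)$, and its mean is $1-\kappa*\theta(a)$. By Hoeffding's inequality, it exceeds $1-\theta(a)/2$ with negligible probability. Since $\kappa*\tau$ is $n$-Lipschitz, a union bound over an $n^{-3}$-net handles $\|a\|\le2r$. For $\|a\|>2r$, the value $\kappa*\tau(a)$ is negligible provided that all $\|y_j\|\le r$, which fails with negligible probability.

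Next, $u_i$ is independent of the responses and of the earlier steps. Averaging over $u_i$ replaces the weight $\varphi(\cdot-u_i)$ by $f$, and by Lemma~\ref{lem-run} the normalizing factor is negligibly close to $1$. Up to negligible errors, a step with good $\mathcal J$ thus takes $j$ with probability $(1-\theta(y_j))/N$. The remaining mass is $\sum_j\theta(y_j)/N$, so it discards $j$ with probability $\theta(y_j)/N$.

Hence, whether or not $\mathcal J$ is good, the removed index is uniform on $\mathcal J$ given the responses and the past. Up to a negligible error in total variation, the unused responses are therefore an i.i.d.\ sample from $f$ at every step. The probability of a discard is then, up to a negligible term, at most
\[
\int\theta f\le\int\min\{f,L/\sqrt N\}=\widetilde O(N^{-1/2}).
\]
Summing over $N\le|B|$ completes the proof.
\end{proof}

\noindent{\bf Step 4: the loss.} Corollary~\ref{cor-pe} gives a pseudo-expectation satisfying \eqref{eq-perm} and $Q^\top Q=\mathbb I_m$. There are $\widetilde O(n/\ell)$ unit cubes, so their blocks satisfy $\sum_B\sqrt{|B|}=\widetilde O(n\ell^{-1/2})$. By Lemmas~\ref{lem-run}(b) and \ref{lem-discard} and Markov's inequality, w.h.p.\ the pseudo-expected number of discards is $\widetilde O(n\ell^{-1/2})$. The same bound holds w.h.p.\ for the sum in \eqref{eq-left}.

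By \eqref{eq-fitted}, a taken response has $\|R_j\|^2=\widetilde O(\epsilon^4/d)$. Any response $j$ matched to a row $i$ has $\|R_j\|^2\le C\epsilon^2(r^2+\|u_i-v_j\|^2)$, and $\|u_i-v_j\|\le\sqrt m$ for a discard. The exceptional event of Lemma~\ref{lem-run}(a) contributes a negligible amount, because $\|R_j\|\le n^C$ always. Altogether,
\[
\LS_D^\perp\le\widetilde O(\epsilon^2\ell^{-1/2})=\widetilde O\big(\ell^{\frac2m-\frac12}n^{-2/m}\big).\qquad\qed
\]

\subsection{Proof of Item~(3)}\label{sec-3}

\noindent{\bf The lower bound.} Put $x=X/\sqrt d$, $E=\R^{d\times m}$ and $N=\lfloor c_0d/r\rfloor$, and let $D\le N/2$. For small $c_0$, the restricted isometry property of Gaussian matrices gives w.h.p.
\begin{equation}\label{eq-rip}
\tfrac12\|\xi\|\le\|x^\top\xi\|\le2\|\xi\|\qquad\text{for all $\xi\in\R^{n\times m}$ with at most $3N$ nonzero rows.}
\end{equation}
Let $\beta=C\sqrt r$, $\omega=16\beta$ and
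\[
K'=\big\{P\in E:\ \|P\|_\infty\le\beta\ \text{ and }\ \|x_IP\|\le\beta\sqrt{|I|}\ \text{ for all }I\subset[n],\ |I|\le3N\big\}.
\]
By a union bound, $K'/2$ has mass $1-o(1)$ under $|\hat\psi_0|^2$. So there is a real unit vector $\psi$, depending only on $X$, with $\hat\psi\in C_c^\infty(K')$ and $\|\psi-\psi_0\|_2=o(1)$.

For $T\subset[n]$, let $V_T=\{x^\top\xi:\xi\text{ vanishes outside the rows }T\}$. Let $\mathcal Z_t$ be the set of matrices in $\mathbb Z^{n\times m}$ with at most $t$ nonzero rows.

\begin{lemma}\label{lem-sparse}
If $|T|\le D$, $\zeta\in\mathcal Z_{2N}$ and $\omega x^\top\zeta\in V_T+2K'$, then $\zeta$ has at most $|T|/3$ nonzero rows outside $T$. In particular $\zeta\in\mathcal Z_{N-1}$.
\end{lemma}
\begin{proof}
Let $e$ be the number of these rows, and let $I$ be their union with $T$. Some $\xi$ supported on $I$ agrees with $\omega\zeta$ outside $T$ and has $x^\top\xi\in2K'$. By \eqref{eq-rip}, $16\beta\sqrt e\le\|\xi\|\le4\|x_Ix^\top\xi\|\le8\beta\sqrt{|T|+e}$.
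\end{proof}

Substitute $\Pi=\mathbb I_n$, $Q=G/\sqrt d$ and $z_i=\prod_{t\le m}\operatorname{sinc}(\omega R_{it}/2)$, where now $R=Y-xG$. Define
\[
\pE f=\sum_{\zeta\in\mathcal Z_N}\int_Ef\,e^{-\ii\omega\langle\zeta,R\rangle}\,\psi^2\dd G .
\]
Suppose that the $z$-variables of a monomial $f$ have indices in $T$. Then $f\psi$ and $f\psi^2$ have compact spectra in $V_T+K'$ and $V_T+2K'$. By \eqref{eq-rip} the sum has finitely many nonzero terms, and it is real by the symmetry $\zeta\mapsto-\zeta$. Lemma~\ref{lem-sparse} with $T=\emptyset$ gives $\pE1=1$.

\emph{Constraints.} The functions $v\operatorname{sinc}(\omega v/2)$ and $\operatorname{sinc}^2(\omega v/2)-\operatorname{sinc}(\omega v/2)$ are each equal to $e^{-\ii\omega v}-1$ times a bounded function with compact spectrum. Hence $z_iR_{it}$ or $z_i^2-z_i$, times a monomial of admissible degree, is a sum of terms $(e^{-\ii\omega\langle\zeta_0,R\rangle}-1)g$. Here $\zeta_0\in\mathcal Z_1$, and $g\psi^2$ has compact spectrum in $V_T+2K'$ with $|T|\le D$. The value of such a term is the difference between the sums for $g$ over $\mathcal Z_N+\zeta_0$ and over $\mathcal Z_N$. By Lemma~\ref{lem-sparse}, both reduce to the sum over $\mathcal Z_{N-1}$. So the constraints hold.

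\emph{Positivity.} Let $\deg f\le D/2$ and $F=\widehat{f\psi}$. For $P,P'\in\operatorname{supp}F$, write $P\sim P'$ if $P-P'=\omega x^\top\zeta$ for some $\zeta\in\mathcal Z_N$. By \eqref{eq-rip}, this $\zeta=\zeta(P,P')$ is unique. The difference of any two points of $\operatorname{supp}F$ lies in some $V_T+2K'$ with $|T|\le D$. So Lemma~\ref{lem-sparse} shows that $\sim$ is transitive, with $\zeta(P,P'')=\zeta(P,P')+\zeta(P',P'')$. Its classes are finite. Let $\mathcal T$ be the Borel set of their lexicographically least points. By Plancherel's identity,
\[
\pE f^2=\int\overline{F(P)}\sum_{P'\sim P}F(P')e^{-\ii\omega\langle\zeta(P,P'),Y\rangle}\dd P
=\int_{\mathcal T}\Big|\sum_{P'\sim P}F(P')e^{-\ii\omega\langle\zeta(P,P'),Y\rangle}\Big|^2\dd P\ge0 .
\]

\emph{Value.} By Lemma~\ref{lem-sparse} with $T=\{i\}$, only matrices $\zeta$ supported on row $i$ contribute to $\pE z_i$. Let $f_i$ be the density of $x_iG$ under $\psi^2\dd G$. Poisson summation gives $\pE z_i=(2\pi/\omega)^mf_i(Y_i)\ge0$. W.h.p.\ $\|f_i-\varphi\|_1=o(1)$ uniformly in $i$. Given $X$, the events $\{f_i(Y_i)\ge c\}$ are then independent and have probability at least $c$. Hence w.h.p.\ $\Fit_D\ge cn/r^{m/2}$.

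\medskip
\noindent{\bf The upper bound.} Let $\pE$ be feasible with $D\ge4d$. Let $\mathcal M$ be a matching of $d+1$ responses to rows, and put $g=\prod_{(j,i)\in\mathcal M}z_j\Pi_{ji}$. The constraints give $\pE[gf\,(Y_j-X_iQ)]=0$ for $(j,i)\in\mathcal M$ and $\deg f<d$. Almost surely, some linear combination of these equations eliminates $Q$ and leaves a nonzero constant, so $\pE[gf]=0$. Summing over the choice of rows and using \eqref{eq-perm}, we get $\pE\prod_{j\in J}z_j=0$ whenever $d<|J|\le2d$.

For $|J|\le d$, let $I_J$ be the part of $\prod_{j\in J}z_j\prod_{j\notin J}(1-z_j)$ of degree at most $d$. On Boolean vectors of weight at most $d$, it is the indicator that the support is $J$. So the multilinear reduction of $I_J^2-I_J$ contains only monomials of degree in $(d,2d]$, and $\pE I_J=\pE I_J^2\ge0$. Also $\sum_JI_J=1$ and $\sum_J|J|I_J=\sum_jz_j$. Therefore $\pE\sum_jz_j\le d$. The reverse inequality is $\Fit_D\ge\Fit=d$. \qed

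\appendix
\section{Preliminary results}

\subsection{Preliminary results on quadrature}\label{app-quad}

Taking the Fourier transform of an even cutoff function of Gevrey class $2$, we obtain a real even Schwartz function $\kappa_0$ on $\R^m$ such that $|\kappa_0(a)|\le Ce^{-c\sqrt{\|a\|}}$ and $\int\kappa_0(a)e^{-\ii\langle\xi,a\rangle}\dd a=1$ for $\|\xi\|_\infty\le1$. Put $\Gamma=r^6$ and $\kappa(a)=\Gamma^m\kappa_0(\Gamma a)$.

\begin{lemma}\label{lem-quad}
(a) Let $\tau$ be a signed measure on $\R^m$ whose total variation on unit balls is uniformly bounded. If $\tau+(1-\kappa*\tau)\dd a$ is nonnegative, then it is flat.

(b) Tile $\R^m$ by cells of side $s\le c/\Gamma$, and choose any node $y_b$ in each cell $b$. There is a flat measure on the nodes with all weights $(1+O(\Gamma s))s^m$.
\end{lemma}
\begin{proof}
(a) For $h\in\PW_m$, the function $|h|^2$ is integrable and has spectrum in $[-2\gamma,2\gamma]^m$. So $\kappa*|h|^2=|h|^2$, and Fubini's theorem gives $\int|h|^2\dd\tau=\int|h|^2(\kappa*\tau)\dd a$.

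(b) For bounded $g$, let $\tau_g=\sum_b(\int_bg)\delta_{y_b}-g\dd a$. By the mean value theorem,
\[
|\kappa*\tau_g(a)|\le\sum_b\int_b|g(y)|\,|\kappa(a-y_b)-\kappa(a-y)|\dd y\le C\Gamma s\sup|g| .
\]
Thus $g\mapsto1-\kappa*\tau_g$ is a contraction, and its fixed point satisfies $g=1+O(\Gamma s)$. Apply (a) to $\tau_g$.
\end{proof}

\subsection{Preliminary results in probability}

\begin{lemma}\label{lem-true}
Let $d\le n/r$ and $n/2\le k\le n$. Under $\Qb$, we have $\Fit=d$ almost surely and $\LS^k\ge cn^{-2/m}$ w.h.p.
\end{lemma}
\begin{proof}
Almost surely any $d$ rows of $X$ are linearly independent, so $d$ responses can be fitted. Since $Y$ has a density and is independent of $X$, almost surely no $d+1$ of them can.

For each of the at most $n^k$ ways to assign rows to the first $k$ responses, the minimum over $Q$ of $\sum_{j\le k}\|R_j\|^2$ is chi-squared with $q=(k-d)m$ degrees of freedom. It is at most $qv$ with probability at most $(ev)^{q/2}$. Take $ev=\frac12n^{-2k/q}$, so that the union bound is $2^{-q/2}=o(1)$. Since $d\le n/\log n$, we have $v\ge cn^{-2/m}$.
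\end{proof}

\end{document}
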